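# Cross-validation for Exact Scattered Data: Oracle Inequalities without Remainder and a Sharp Veto

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leave-one-out cross-validation is a standard way of tuning a scattered data approximation. Its optimality theory was built for noisy data and carries remainders of order at least $1/n$, whereas the risk for exact data can be smaller by any power of $n$. We close this gap for moving least squares of any order $r$, including Shepard's model, with $n$ random nodes in a $d$-dimensional cube. We prove a concentration inequality which compares the cross-validation score with the risk in relative terms, simultaneously over a geometric grid of window widths. It follows that cross-validation is optimal up to a constant factor for every square-integrable function, with no remainder and a constant independent of the function.

We then determine when the factor tends to one. It does so for every function of Hölder smoothness $r-d/2$, and for every bounded function if $d\ge 2r$. Below this smoothness, no data-driven method of any kind is asymptotically optimal for all functions.

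## 1 Introduction

Suppose that $f\colon\Omega\to\mathbb R$, $\Omega=[0,1]^d$, is to be recovered from exact samples $\boldsymbol Z=(X_i,f(X_i))_{i=1}^n$. The nodes $X_i$ are drawn independently from a probability measure $\rho$ whose density lies between two positive constants. Given reconstruction methods $R_h$, we would like to use the one with the smallest *risk*

$$\mathcal E_h=\int_\Omega|R_h(\boldsymbol Z)(x)-f(x)|^2\,\mathrm d\rho(x).\tag{1.1}$$

Since the risk is unknown, one takes a minimizer $\hat h$ of the *leave-one-out cross-validation score*

$$\mathrm{CV}_h=\frac1n\sum_{i=1}^n|R_h(\boldsymbol Z_{-i})(X_i)-f(X_i)|^2,\tag{1.2}$$

where $\boldsymbol Z_{-i}$ omits the $i$-th sample. The question is whether $\mathcal E_{\hat h}$ is comparable with the smallest risk. For ill-posed problems, the Bakushinskiĭ veto [2] rules out worst-case guarantees for purely data-driven parameter choices. We ask how much of such a veto remains when the nodes are random.

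For noisy data, asymptotic optimality of cross-validation and its variants is classical, cf. [8, 14, 22]. In density estimation, Stone [20] proved it under boundedness assumptions alone. In these results a variance term keeps the risk well above $1/n$ and dominates the fluctuations of the score. Pre-asymptotic oracle inequalities, cf. [7, Chapters 7 and 8] and [1], have additive remainders of order at least $1/n$. The approach through algorithmic stability is surveyed in [13].

For exact data of smoothness $s$, the attainable risk is of order $n^{-2s/d}$, cf. [4, 11] and, for moving least squares, [21]. A remainder $1/n$ is then useless once $s>d/2$. Cross-validation without noise has been studied for Gaussian process interpolation in [10, 17]. The closest work, and our starting point, is that of Bartel and Hielscher [3]. They bound the difference of score and risk by a multiple of $\sqrt n\,C_1^2$, where $C_1$ bounds the uniform error, and refine this under a stability assumption. For Shepard's model on the circle they arrive at the order $n^{-3/2}$. This is below $1/n$ but still above the risk, which is about $n^{-2}$, so the question remains open.

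In this paper we answer it for moving least squares of order $r$.

- For **every** $f\in L_2$, with probability at least $1-\delta$,
$$\mathcal E_{\hat h}\le C_\delta\min_h\mathbb E\,\mathcal E_h .$$
Neither $C_\delta$ nor the required sample size depends on $f$.
- If $f$ has Hölder smoothness $r-d/2>0$, or if $f$ is bounded and $d\ge2r$, then
$$\max_h\Big|\frac{\mathrm{CV}_h}{\mathcal E_h}-1\Big|\to0\qquad\text{and}\qquad\frac{\mathcal E_{\hat h}}{\min_h\mathcal E_h}\to1\qquad\text{in probability.}$$
- If $0<s<r-d/2$, then no method whatsoever attains the ratio one for all functions of Hölder smoothness $s$.

Thus the veto disappears at the level of orders, and it survives at the level of constants exactly below $s=r-d/2$.

Section 2 collects the tools. Section 3 develops the framework and ends with the concentration inequality, Theorem 3.10. Narrow windows are handled there by a variance bound. For wide windows neither score nor risk need concentrate, so we compare them directly and show that the risk is rarely small. Section 4 derives the three statements above in Theorems 4.1, 4.3 and 4.4.

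## 2 Probabilistic inequalities and moduli of smoothness

We use three classical inequalities, due to Efron and Stein, Rosenthal, and Berry and Esseen, cf. [5, 16].

**Theorem 2.1.**

(i) *If $F$ is a square-integrable function of independent variables $X_1,\dots,X_n$ and $F_j$ is any function of the variables other than $X_j$, then $\operatorname{Var}F\le\sum_j\mathbb E(F-F_j)^2$.*

(ii) *Let $\xi_j$ be independent and centered with $|\xi_j|\le B$ and $\sum_j\mathbb E\xi_j^2=\sigma^2>0$. Then for $m\ge2$, $b\in\mathbb R$ and $\lambda>0$,*
$$\mathbb E\Big|\sum_j\xi_j\Big|^m\le C_m(\sigma+B)^m,\qquad\mathbb P\Big\{\Big|b+\sum_j\xi_j\Big|\le\lambda\sigma\Big\}\le\lambda+\frac{CB}\sigma .$$

We write $\|\cdot\|$ for the norm of $L_2(\rho)$, and $\langle\cdot,\cdot\rangle_n$, $\|\cdot\|_n$ for the inner product and norm of the empirical measure of the nodes. Let $\mathcal P_m$ be the polynomials of total degree less than $m$, and let $H^m=W_2^m(\Omega)$. The modulus of smoothness is $\omega_m(f,t)_p=\sup_{|z|\le t}\|\Delta_z^mf\|_{L_p}$, where the norm is taken over the set on which the $m$-th difference is defined. It satisfies

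$$\omega_m(f,\lambda t)_p\le C\lambda^m\omega_m(f,t)_p\quad(\lambda\ge1),\qquad\omega_{m+1}(f,t)_p\le2\omega_m(f,t)_p.\tag{2.1}$$

For $p\in\{2,\infty\}$ and $0<t\le1$, the theorem of Johnen and Scherer [9] states that

$$\omega_m(f,t)_p\asymp\inf_g\big(\|f-g\|_{L_p}+t^m|g|_{W_p^m}\big).\tag{2.2}$$

A consequence is *Whitney's estimate*: on the dyadic cubes of side $t$, piecewise polynomials from $\mathcal P_m$ approximate $f$ in $L_p$ with error at most $C\omega_m(f,t)_p$.

We need local versions of the modulus. For $r\ge1$ and $0<h\le1$ put

$$\Phi(z)=(1+|z|)^{-d-2r-1},\qquad\Phi_x(y)=\Phi\Big(\frac{y-x}h\Big),\qquad\omega=\omega_r(f,h)_2 .$$

**Lemma 2.2.** *Let $f\in L_2$ and $0<a\le1$. There is a measurable family $p_x\in\mathcal P_r$, $x\in\Omega$, such that*

$$\operatorname{Osc}_f(x)^2=|f-p_x|^2(x)+h^{-d}\!\int\Phi_x|f-p_x|^2\,\mathrm d\rho,\qquad\operatorname{osc}_f(x)^2=\inf_{p\in\mathcal P_r}h^{-d}\!\int_{B(x,ah)}|f-p|^2\,\mathrm d\rho$$

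*satisfy $\|\operatorname{Osc}_f\|\le C\omega$ and $c_a\omega\le\|\operatorname{osc}_f\|\le C\omega$.*

*Proof.* Take a smooth near-minimizer $g$ in (2.2) for $m=r$, $p=2$, $t=h$, and let $p_x$ be its Taylor polynomial at $x$. Taylor's formula gives
$$\int|g-p_x|^2(x+z)\,\mathrm dx\le C|z|^{2r}|g|_{H^r}^2,$$
where we integrate over $x$ with $x,x+z\in\Omega$. Since $\Phi(z)|z|^{2r}$ is integrable and $\operatorname{osc}_f\le C\operatorname{Osc}_f$, the upper bounds follow. As $\Delta_z^r$ annihilates $\mathcal P_r$, we have

$$h^{-d}\int_{B(x,ah/2)}|\Delta_z^rf|^2\,\mathrm dy\le C\operatorname{osc}_f(x)^2\qquad\text{for }|z|\le\frac{ah}{2r}.\tag{2.3}$$

Integrating over $x$ and using (2.1) gives the lower bound. ∎

## 3 General framework

A *model* consists of an order $r\ge1$ and a weight $w\in C^\infty(\mathbb R^d)$ such that, for all multi-indices $\alpha$ and some $b>0$,

$$|\partial^\alpha w(z)|\le C_\alpha(1+|z|)^{-d-4r-1},\qquad w(z)\ge c(1+|z|)^{-b}.\tag{3.1}$$

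Examples are the inverse distance weights $(1+|z|^2)^{-b/2}$ with $b\ge d+4r+1$. One may also take a Gaussian or a smooth compactly supported weight, plus an arbitrarily small multiple of an inverse distance weight. The tail keeps the method defined in holes of the node set.

Given nodes $\boldsymbol x$ and a point $x$, let $\hat p_x\in\mathcal P_r$ minimize $\sum_{y\in\boldsymbol x}w(\frac{y-x}h)|f(y)-p(y)|^2$. The *moving least squares* reconstruction [12] is $R_hf(x)=\hat p_x(x)$. For $r=1$ this is Shepard's model [19]. We denote the error by $e(x,\boldsymbol x)=f(x)-R_hf(x)$.

The window width ranges over a geometric grid with arbitrary fixed ratio $q\in(0,1)$:

$$h\in H_n=\{q^i:i\in\mathbb N_0,\ nq^{id}\ge1\},\qquad k=nh^d\in[1,n].$$

So $k$ is the typical number of nodes in a window. We write $\bar{\mathcal E}_h=\mathbb E\,\mathcal E_h$ and fix an integer $M\ge r+2d$.

Unless stated otherwise, constants $c,C$ depend only on $d$, $M$, $q$, the model and the bounds on the density, and $n$ exceeds such a constant. The number $a$ in Lemma 2.2 is a small constant of this kind, restricted in the proofs of Lemmas 3.6 and 3.7. For $f\in\mathcal P_r$ score and risk vanish, so we assume $f\notin\mathcal P_r$, which gives $\omega>0$.

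With $v(z)=(z^\alpha)_{|\alpha|<r}$ and $v_0=v(0)$, the normal equations give $R_hf=v_0^\top\Gamma^{-1}\boldsymbol m_f$, where

$$\Gamma(x)=\frac1k\sum_{y\in\boldsymbol x}(wvv^\top)\Big(\frac{y-x}h\Big),\qquad\boldsymbol m_f(x)=\frac1k\sum_{y\in\boldsymbol x}(wv)\Big(\frac{y-x}h\Big)f(y).$$

The normalization $k=nh^d$ is kept when nodes are omitted. Instead of excluding bad node sets, we measure their quality locally.

**Definition 3.1.** With $S\phi(x)=k^{-1}\sum_{y\in\boldsymbol x}\Phi_x(y)\phi(y)$ and $p_x$ from Lemma 2.2, let

$$W(x,\boldsymbol x)=1+S1(x)+\sup_{|x'-x|\le\sqrt d\,h}\|\Gamma(x')^{-1}\|,\qquad U(x,\boldsymbol x)^2=|f-p_x|^2(x)+S\big(|f-p_x|^2\big)(x).$$

**Lemma 3.2.** *Let $m\ge1$ and $n\ge n_0(m)$, and let $\boldsymbol X'$ be a fixed subfamily of at least $n/2$ of the nodes. Then $\mathbb E\,W(x,\boldsymbol X')^m\le C_m$ for all $x\in\Omega$ and $h\in H_n$.*

*Proof.* The sum $S1(x)$ has bounded mean and independent summands in $[0,1]$, so its moments are bounded.

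Let $P=\dim\mathcal P_r$ and $\ell=NP$, with $N$ to be chosen. Split $\boldsymbol X'$ into $I=\max\{1,\lfloor k/(2\ell)\rfloor\}$ blocks, each with at least $\max\{\ell,h^{-d}/2\}$ nodes. Let $\mu_i$ be the infimum over $|x'-x|\le\sqrt d\,h$ of the smallest eigenvalue of $\sum_y(wvv^\top)((y-x')/h)$, where $y$ runs through block $i$. Then

$$\sup_{x'}\|\Gamma(x')^{-1}\|\le\frac k{\sum_i\mu_i}\le\frac{4\ell}I\sum_i\mu_i^{-1}.$$

It suffices to bound the moments of $\mu_i^{-1}$.

Let $L\ge2$. The ball $B(x,Lh)$ contains fewer than $\ell$ nodes of the block with probability at most $C_\ell\exp(-cL^d)$. Otherwise, its first $\ell$ nodes $y$ are conditionally independent, and the points $z=(y-x)/h$ have densities bounded by $C$ on $\{|z|\le L\}$. Arrange them in $N$ groups of size $P$.

The determinant $\det[v(z_1),\dots,v(z_P)]$ is a fixed nonzero homogeneous polynomial. Its modulus is therefore at most $\tau<1$ with probability at most $CL^{dP}\tau^c$. For $\tau=L^{-\gamma}$ with a suitable $\gamma$, this is at most $C/L$. The determinant is invariant under a common translation of the points. So if it exceeds $L^{-\gamma}$ in modulus for one group, then (3.1) gives $\mu_i\ge cL^{-\gamma'}$, with $\gamma'$ independent of $N$. Hence $\mathbb P\{\mu_i<cL^{-\gamma'}\}\le C_NL^{-N}$, and we take $N>m\gamma'$. ∎

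Adding a node increases $\Gamma$ and raises $S1$ by at most one, so it at most doubles $W$. Lemma 3.2 thus remains true conditionally on a bounded number of nodes. Since $U^2$ is a constant plus a sum over the nodes, every random variable $V\ge0$ with $\mathbb E\{V\mid X_j\}\le A$ for all $j$ satisfies

$$\mathbb E\{V\,U(x)^2\}\le A\operatorname{Osc}_f(x)^2.\tag{3.2}$$

In particular, writing $\boldsymbol X=(X_i)_{i=1}^n$,

$$\mathbb E\int(W^mU)^2(x,\boldsymbol X)\,\mathrm d\rho(x)+\mathbb E\,(W^mU)^2(X_i,\boldsymbol X_{-i})\le C_m\omega^2.\tag{3.3}$$

Next we bound the error and its response to an additional node.

**Lemma 3.3.** *Let $W$ and $U$ be evaluated at $(x,\boldsymbol x)$. Let $\Gamma_+$ be the matrix $\Gamma(x)$ for $\boldsymbol x\cup\{y\}$, and put $z=(y-x)/h$ and $\nabla_ye=e(x,\boldsymbol x)-e(x,\boldsymbol x\cup\{y\})$.*

(i) *We have $|e(x,\boldsymbol x)|\le CW^2U$. For $|\alpha|\ge r$ and $|x'-x|\le\sqrt d\,h$, we have $|\partial^\alpha R_hf(x')|\le C_\alpha h^{-|\alpha|}W^{2|\alpha|+2}U$.*

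(ii) *With $\Lambda(x,y)=k^{-1}v_0^\top\Gamma_+^{-1}(wv)(z)$,*
$$\nabla_ye=\Lambda(x,y)\,(f-\hat p_x)(y),\qquad|\nabla_ye|\le Ck^{-1}W^3\Phi_x(y)\big(|f-p_x|(y)+U\big).$$

(iii) *If $f$ is bounded and $\beta=\omega_r(f,h)_\infty$, then, after changing $f$ on a null set, $|e(x,\boldsymbol x)|\le C\beta W^2$ and $|\nabla_ye|\le Ck^{-1}\beta W^3\Phi_x(y)$.*

(iv) *If $\|\Gamma(x)\|,\|\Gamma(x)^{-1}\|\le L$ and $|z|\le cL^{-2}$, then $\Lambda(x,y)\ge c/(kL)$.*

*Proof.* (i) Polynomial reproduction gives $R_hf=p_x+v_0^\top\Gamma^{-1}\boldsymbol m_{f-p_x}$ for fixed $x$. By (3.1), the derivatives of order $j\ge0$ of $\Gamma$ at $x'$ are bounded by $Ch^{-j}S1(x)$. Those of $\boldsymbol m_{f-p_x}$ are bounded by $Ch^{-j}S|f-p_x|(x)\le Ch^{-j}W^{1/2}U$. Now apply the product rule.

(ii) If $\boldsymbol c$ and $\boldsymbol c_+$ solve the two systems of normal equations, then
$$\Gamma_+(\boldsymbol c_+-\boldsymbol c)=k^{-1}(wv)(z)\,\big(f(y)-v(z)^\top\boldsymbol c\big).$$
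This is the identity. For any $p\in\mathcal P_r$ it implies

$$|\nabla_ye|\le k^{-1}W|(wv)(z)|\,\big(|f-p|(y)+|v(z)|\,W|\boldsymbol m_{f-p}(x)|\big).\tag{3.4}$$

Take $p=p_x$.

(iii) By (2.2) and Taylor's formula there is $p\in\mathcal P_r$ with $|f-p|(y)\le C\beta(1+|y-x|/h)^r$ for all $y$. Then $|\boldsymbol m_{f-p}(x)|\le C\beta W$ by (3.1). Polynomial reproduction and (3.4) give the two bounds.

(iv) For $|z|\le1$ we have $w(z)\ge c$ and $v_0^\top\Gamma_+^{-1}v(z)\ge\|\Gamma_+\|^{-1}-L|v(z)-v_0|\ge c/L-CL|z|$. ∎

Part (i) and (3.3) show that

$$\mathbb E\,\mathrm{CV}_h+\bar{\mathcal E}_h\le C\omega^2,\qquad\mathbb E\,|R_hf|_{H^m}^2\le C_mh^{-2m}\omega^2\quad(m\ge r).\tag{3.5}$$

Our first concentration result concerns bounded functions.

**Theorem 3.4.** *For bounded $f$ and $h\in H_n$,*

$$\mathbb E|\mathrm{CV}_h-\bar{\mathcal E}_h|+\mathbb E|\mathcal E_h-\bar{\mathcal E}_h|\le Cn^{-1/2}\,\omega_r(f,h)_\infty\,\omega_r(f,h)_2 .$$

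*Proof.* Let $\beta=\omega_r(f,h)_\infty$ and $F_j=n^{-1}\sum_{i\ne j}e(X_i,\boldsymbol X_{-ij})^2$. Abbreviate $W_{ij}=W(X_i,\boldsymbol X_{-ij})$, $U_i=U(X_i,\boldsymbol X_{-i})$ and $\Phi_{ij}=\Phi_{X_i}(X_j)$. Lemma 3.3 (i) and (iii) give

$$n|\mathrm{CV}_h-F_j|\le C\beta\,(W^4U)(X_j,\boldsymbol X_{-j})+C\beta\cdot\frac1k\sum_{i\ne j}\Phi_{ij}W_{ij}^5U_i .$$

The first term has second moment at most $C\beta^2\omega^2$ by (3.3). For every $i\ne j$ we have $k^{-1}\sum_{l\ne j}\Phi_{lj}\le W_{ji}$. By the Cauchy–Schwarz inequality,

$$\Big(\frac1k\sum_{i\ne j}\Phi_{ij}W_{ij}^5U_i\Big)^2\le\frac1k\sum_{i\ne j}\Phi_{ij}W_{ji}W_{ij}^{10}U_i^2 .$$

Condition on $X_i=x$ and $X_j=y$, and use $U_i^2\le U(x,\boldsymbol X_{-ij})^2+|f-p_x|^2(y)$. By (3.2), the right-hand side has expectation at most

$$Ch^{-d}\iint\Phi_x(y)\big(\operatorname{Osc}_f(x)^2+|f-p_x|^2(y)\big)\,\mathrm d\rho(y)\,\mathrm d\rho(x)\le C\omega^2.\tag{3.6}$$

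Theorem 2.1 (i) yields $\operatorname{Var}\mathrm{CV}_h\le C\beta^2\omega^2/n$.

For the risk, let $F_j'=\|e(\cdot,\boldsymbol X_{-j})\|^2$. Then

$$n|\mathcal E_h-F_j'|\le C\beta h^{-d}\int\Phi_x(X_j)\,W(x,\boldsymbol X_{-j})^5\,U(x,\boldsymbol X)\,\mathrm d\rho(x).$$

The Cauchy–Schwarz inequality, (3.2) and (3.6) give $\mathbb E(\mathcal E_h-F_j')^2\le C\beta^2\omega^2/n^2$. Hence $\operatorname{Var}\mathcal E_h\le C\beta^2\omega^2/n$. Finally, $\mathbb EF_j'=\mathbb E\,\mathrm{CV}_h$, cf. [3, Lemma 3.7], so the two expected values differ by at most $C\beta\omega/n$. ∎

For wide windows we replace the reconstruction by a piecewise polynomial. Let $V_j$ be the space of functions which belong to $\mathcal P_M$ on each dyadic cube of side $2^{-j}$. Let $u_j$ be $f$ minus its $L_2(\rho)$-orthogonal projection onto $V_j$. For $s\in V_j$ and each such cube $Q$, equivalence of norms gives

$$\sup_Q|s|^2\le C2^{jd}\int_Qs^2\,\mathrm d\rho.\tag{3.7}$$

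Given $h$, let $j=j(h)$ be minimal with $t=2^{-j}\le hk^{-1/(2d)}$, so that $nt^d\asymp\sqrt k$. For large $k$, the cubes are much smaller than the window but still contain many nodes. Let $T\in V_j$ consist of the Taylor polynomials of $R_hf$ at the centers of the cubes, and put $\tilde e=f-T$. Note that $\|u_j\|\le\|\tilde e\|$.

**Lemma 3.5.** *We have $|\tilde e|\le CW^{2M+2}U$ and*

$$\mathbb E\big(\sqrt{\mathcal E_h}-\|\tilde e\|\big)^2+\mathbb E\big(\sqrt{\mathrm{CV}_h}-\|\tilde e\|_n\big)^2\le Ck^{-2}\omega^2 .$$

*Proof.* Since $(t/h)^M\le k^{-1}$, Lemma 3.3 (i) gives $|\tilde e(x)-e(x,\boldsymbol X)|\le Ck^{-1}(W^{2M+2}U)(x,\boldsymbol X)$. Adding the node $x$ itself at most doubles $W(x)$ and $U(x)^2$. Together with Lemma 3.3 (ii) for $y=x=X_i$, this gives
$$|\tilde e(X_i)-e(X_i,\boldsymbol X_{-i})|\le Ck^{-1}(W^{2M+2}U)(X_i,\boldsymbol X_{-i}).$$
Now use (3.3). ∎

To make this error negligible we need a lower bound on the risk. The randomness of the nodes supplies one, whatever the bias of the method is.

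**Lemma 3.6.** *Let $f\in L_2$ and $h\in H_n$.*

(i) *For $\tau>0$ we have $\mathbb P\{k\mathcal E_h\le\tau^2\omega^2\}\le C(\tau+k^{-1/8})$.*

(ii) *Let $\phi\ge0$ be bounded with $\|\phi\|\le1$. With probability at least $1-Ck^{-1/4}-Ch^{d/2}$,*
$$\sqrt{k\mathcal E_h}\ge c_0\int\phi\operatorname{osc}_f\,\mathrm d\rho-C\big(k^{-1/8}+h^{d/4}\|\phi\|_\infty\big)\omega ,$$
*where $c_0>0$ is a constant.*

*Proof.* We may assume that $k$ exceeds a large constant. Put $u=u_{j(h)}$. If $\|u\|\ge k^{-1/4}\omega$, then Lemma 3.5 gives $\sqrt{\mathcal E_h}\ge k^{-1/4}\omega/2$ with probability at least $1-Ck^{-3/2}$, and both claims follow. So let $\|u\|<k^{-1/4}\omega$, and put $g=f-u\in V_j$. In this proof $p_x$ denotes the family which Lemma 2.2 assigns to $g$. We have $\|\operatorname{Osc}_g\|\le C\omega$.

*Step 1: linearization.* The eigenvalues of $\Gamma_0(x)=\mathbb E\,\Gamma(x)$ lie in $[c,C]$, since $(\Omega-x)/h$ contains a cube of side $1/2$ with a vertex at the origin. Let
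$$\Theta=\Gamma^{-1}-\Gamma_0^{-1}=\Gamma^{-1}(\Gamma_0-\Gamma)\Gamma_0^{-1}.$$
Theorem 2.1 (ii) and Lemma 3.2 give $\mathbb E\|\Theta(x)\|^4\le Ck^{-2}$, also conditionally on one node.

Define $\pi_x\in\mathcal P_r$ by $\mathbb E\,\boldsymbol m_{g-\pi_x}(x)=0$. Then $|\pi_x-p_x|(y)\le C|v(\frac{y-x}h)|\operatorname{Osc}_g(x)$. Thus $\boldsymbol m_{g-\pi_x}(x)$ is a sum of independent centered vectors $\xi_i(x)$ with

$$|\xi_i(x)|\le Ck^{-1}\Phi_x(X_i)\big(|g-p_x|(X_i)+\operatorname{Osc}_g(x)\big).\tag{3.8}$$

Hence $\sum_i\mathbb E|\xi_i(x)|^2\le Ck^{-1}\operatorname{Osc}_g(x)^2$. Applying (3.7) to $g-p_x$ gives $\Phi_x|g-p_x|^2\le C(h/t)^d\operatorname{Osc}_g(x)^2$, so that
$$|\xi_i(x)|\le B(x):=Ck^{-3/4}\operatorname{Osc}_g(x).$$

We can now write $e(\cdot,\boldsymbol X)=\ell-\zeta$, where $b$ is a deterministic function and

$$\ell=b-\sum_iv_0^\top\Gamma_0^{-1}\xi_i,\qquad\zeta=v_0^\top\Big(\Theta\sum_i\xi_i+\Gamma_0^{-1}(\boldsymbol m_u-\mathbb E\boldsymbol m_u)+\Theta\boldsymbol m_u\Big).$$

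At $x$, the first term of $\zeta$ has second moment at most $Ck^{-2}\operatorname{Osc}_g(x)^2$, by the Cauchy–Schwarz inequality and Theorem 2.1 (ii). The other two have second moments at most $Ck^{-1}h^{-d}\int\Phi_xu^2\,\mathrm d\rho$. For the last one we use $|\boldsymbol m_u|^2\le CW\,S(u^2)$ and condition on one node, as in (3.2). Thus $\mathbb E\|\zeta\|^2\le Ck^{-3/2}\omega^2$, and

$$\sqrt{\mathcal E_h}\ge\|\ell\|-k^{-5/8}\omega\qquad\text{with probability at least }1-Ck^{-1/4}.\tag{3.9}$$

*Step 2: the variance.* Let $\sigma(x)^2=\operatorname{Var}\ell(x)$. For small $a$ we have $v_0^\top\Gamma_0^{-1}(wv)(z)\ge c$ on $\{|z|\le a\}$. Therefore

$$\sqrt k\,\sigma\ge c\operatorname{osc}_g\ge c(\operatorname{osc}_f-\operatorname{osc}_u),\qquad\|\operatorname{osc}_u\|\le Ck^{-1/4}\omega.\tag{3.10}$$

In particular, $\|\sigma\|\ge ck^{-1/2}\omega$ and $\|B\|\le Ck^{-1/4}\|\sigma\|$.

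*Step 3: proof of (i).* By Theorem 2.1 (ii),

$$\mathbb E\int\sigma^2\,\mathbf 1\{|\ell|\le\lambda\sigma\}\,\mathrm d\rho\le\lambda\|\sigma\|^2+C\|B\|\|\sigma\|\le(\lambda+Ck^{-1/4})\|\sigma\|^2 .$$

With probability at least $1-2\lambda-Ck^{-1/4}$ the integral is at most $\|\sigma\|^2/2$, and then $\|\ell\|^2\ge\lambda^2\|\sigma\|^2/2$. Take $\lambda=C(\tau+k^{-1/8})$ and use (3.9).

*Step 4: proof of (ii).* Let $F=\int|\ell|\phi\,\mathrm d\rho\le\|\ell\|$. Theorem 2.1 (ii) with $\lambda=1/2$ gives $\mathbb E|\ell(x)|\ge\sigma(x)/4-CB(x)$. By (3.10),
$$\sqrt k\,\mathbb EF\ge c\int\phi\operatorname{osc}_f\,\mathrm d\rho-Ck^{-1/4}\omega .$$
Dropping the $i$-th summand of $\ell$ changes $F$ by at most $C\|\phi\|_\infty\int|\xi_i|\,\mathrm d\rho$. By (3.8), the Cauchy–Schwarz inequality and (3.6) for $g$, this has second moment at most $C\|\phi\|_\infty^2\omega^2/n^2$. Hence $k\operatorname{Var}F\le Ch^d\|\phi\|_\infty^2\omega^2$. Chebyshev's inequality and (3.9) finish the proof. ∎

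For the expected risk, the lower bound extends to all windows.

**Lemma 3.7.** *For $f\in L_2$ and $h\in H_n$ we have $\bar{\mathcal E}_h\ge c\,\omega^2/k$ and $\bar{\mathcal E}_h\ge c\,\omega_M(f,n^{-1/d})_2^2$.*

*Proof.* For $k$ above a constant $K_0$, the first bound follows from Lemma 3.6 (i). Let $k\le K_0$. By Lemma 3.2 there is a constant $L$ with $\mathbb P\{W(x,\boldsymbol X_{-n})\le L\}\ge1/2$. Consider the events
$$\mathcal A_i=\{X_i\in B(x,ah),\ W(x,\boldsymbol X_{-i})\le L\}.$$
Let $\hat p_x$ be the fit from $\boldsymbol X_{-n}$. For small $a$, Lemma 3.3 (ii) and (iv) give $|f-\hat p_x|(X_n)\le Ck|\nabla_{X_n}e|$ on $\mathcal A_n$. Integrating first over $X_n$, we obtain

$$\operatorname{osc}_f(x)^2\le Ck^2h^{-d}\,\mathbb E\big\{\mathbf 1_{\mathcal A_n}\big(e(x,\boldsymbol X)^2+e(x,\boldsymbol X_{-n})^2\big)\big\}.$$

If some $\mathcal A_i$ occurs, then $B(x,ah)$ contains at most $Ck$ nodes. Thus $\sum_i\mathbf 1_{\mathcal A_i}\le Ck$, and by symmetry
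$$\mathbb E\{\mathbf 1_{\mathcal A_n}e(x,\boldsymbol X)^2\}\le Ch^d\,\mathbb E\,e(x,\boldsymbol X)^2 .$$
The same inequality holds for $e(x,\boldsymbol X_{-n})$ by independence. Moreover, $\mathbb E\|\nabla_{X_n}e\|^2\le Ck^{-2}h^d\omega^2$ by Lemma 3.3 (ii), (3.2) and (3.6). Integrating over $x$ therefore gives
$$\omega^2\le Ck^2\bar{\mathcal E}_h+Ch^d\omega^2 .$$
Since $h^d\le K_0/n$, the last term can be absorbed.

For the second bound, (2.2) with $g=R_hf$ and (3.5) yield
$$\omega_M(f,n^{-1/d})_2^2\le C\bar{\mathcal E}_h+Ck^{-2M/d}\omega^2\le C\bar{\mathcal E}_h .\qquad∎$$

The part of $f$ which may escape the nodes will be measured by

$$D_n(f)=\min\Big\{\omega_M(f,n^{-1/d})_2^2,\ \frac1n\,\omega_r(f,n^{-1/d})_\infty^2\Big\},$$

where the second entry is omitted for unbounded $f$. We treat narrow windows first.

**Lemma 3.8.** *For $K\ge1$ and $\eta>0$ there are $C'$ and $n_0$ such that, for all $f\in L_2$, $n\ge n_0$ and $k\le K$,*

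$$\mathbb E|\mathrm{CV}_h-\bar{\mathcal E}_h|+\mathbb E|\mathcal E_h-\bar{\mathcal E}_h|\le\eta\,\bar{\mathcal E}_h+C'D_n(f).$$

*Proof.* By Lemma 3.7 it suffices to prove this with $\eta\omega^2$ in place of $\eta\bar{\mathcal E}_h$. For the second entry of $D_n(f)$, the claim follows from Theorem 3.4, (2.1) and Young's inequality.

For the first entry, let $\lambda\ge1$ and take a dyadic $t\in[\lambda h,2\lambda h)$. For large $n$ we have $t\le1$. By (2.2), write $f=g+u$ with $\|u\|+t^M|g|_{H^M}\le C\omega_M(f,t)_2$. On a dyadic cube $Q$ of side $t$, Sobolev's embedding and Whitney's estimate give

$$t^r|g|_{W_\infty^r(Q)}\le Ct^{-d/2}\Big(\inf_{p\in\mathcal P_r}\|g-p\|_{L_2(Q)}+t^M|g|_{H^M}\Big)\le Ct^{-d/2}\omega_r(f,t)_2 .$$

By (2.1) and $nt^d\ge\lambda^d$, it follows that $n^{-1/2}\omega_r(g,h)_\infty\le C\lambda^{-d/2}\omega$.

The square roots of $\mathrm{CV}_h$, $\mathcal E_h$ and $\bar{\mathcal E}_h$ are seminorms in $f$. We apply Theorem 3.4 to $g$, and (3.5) to $f$ and $u$. This bounds the left-hand side of the claim by
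$$C(\lambda^{-d/2}\omega+\|u\|)(\omega+\|u\|).$$
Choose $\lambda$ large, and note that $\|u\|\le C(\lambda,K)\,\omega_M(f,n^{-1/d})_2$. ∎

For wide windows, the difference of score and risk is controlled by a single random variable, which does not depend on $h$. Put $G_i=\|u_i\|_n^2-\|u_i\|^2$.

**Lemma 3.9.** *Let $K\le n$ exceed a large constant, and let $J$ be the level $j$ belonging to $k=K$. With probability at least $1-CK^{-1/8}$, all $h\in H_n$ with $k\ge K$ satisfy*

$$|\mathrm{CV}_h-\mathcal E_h|\le CK^{-1/8}\mathcal E_h+2|G_J|\qquad\text{and}\qquad\|u_J\|^2\le2\mathcal E_h .$$

*Proof.* Fix $h$, let $j=j(h)\le J$, and write $\tilde e=u_j+s$ with $s\in V_j$. Then $\|\tilde e\|^2=\|u_j\|^2+\|s\|^2$ and

$$\|\tilde e\|_n^2-\|\tilde e\|^2=G_j+2\langle u_j,s\rangle_n+\big(\|s\|_n^2-\|s\|^2\big).\tag{3.11}$$

Since $s$ depends on the nodes, we bound the last two terms uniformly over $V_j$, as in the theory of least squares with random nodes, cf. [6].

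Let $(\varphi_i)$ be an orthonormal basis of $V_j$ whose elements are supported on single cubes, and put $Z^2=\sum_i\langle u_j,\varphi_i\rangle_n^2$. Then $|\langle u_j,s\rangle_n|\le Z\|s\|$. Orthogonality and (3.7) give
$$\mathbb EZ^2\le\frac C{nt^d}\|u_j\|^2\le Ck^{-1/2}\|u_j\|^2 .$$

Let $\delta_Q$ be the spectral norm of the difference between the empirical Gram matrix of the basis functions on $Q$ and the identity. Theorem 2.1 (ii) and (3.7) give $\mathbb E\delta_Q^{32}\le C(nt^d)^{-16}\le Ck^{-8}$, also conditionally on one node. From $\delta_Q\le k^{-1/8}+k^{15/8}\delta_Q^{16}$ we obtain

$$\big|\|s\|_n^2-\|s\|^2\big|\le k^{-1/8}\|s\|^2+Y,\qquad Y=k^{15/8}\sum_Q\delta_Q^{16}\int_Qs^2\,\mathrm d\rho .$$

Here $|s|\le|u_j|+CW^{2M+2}U$, and $\|u_j\|\le C\omega$ by Whitney's estimate. So (3.2) yields $\mathbb EY\le Ck^{-2}\omega^2$.

By Lemmas 3.5 and 3.6 (i) and Markov's inequality, the following hold together with probability at least $1-Ck^{-1/8}$:

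$$\mathcal E_h\ge k^{-5/4}\omega^2,\qquad Z\le k^{-1/8}\|u_j\|,$$
$$\big(\sqrt{\mathcal E_h}-\|\tilde e\|\big)^2+\big(\sqrt{\mathrm{CV}_h}-\|\tilde e\|_n\big)^2+Y\le k^{-3/2}\omega^2 .$$

On this event the last right-hand side is at most $k^{-1/4}\mathcal E_h$. Hence $\|u_J\|^2\le\|u_j\|^2\le\|\tilde e\|^2\le2\mathcal E_h$, and (3.11) gives

$$|\mathrm{CV}_h-\mathcal E_h|\le Ck^{-1/8}\mathcal E_h+2|G_j|.$$

The failure probabilities sum to at most $CK^{-1/8}$ over the geometric grid.

It remains to replace $G_j$ by $G_J$. The difference $G_i-G_{i+1}$ is the centered empirical mean of $(u_i-u_{i+1})(u_i+u_{i+1})$. The first factor lies in $V_{i+1}$ and is bounded by $C2^{id/2}\|u_i\|$, by (3.7). Hence
$$\mathbb E|G_i-G_{i+1}|\le C(2^{id}/n)^{1/2}\|u_i\|^2 .$$
Put $\Sigma=\sum_{i<J}|G_i-G_{i+1}|/\|u_i\|^2$, omitting terms with $u_i=0$. Then $\mathbb E\Sigma\le CK^{-1/4}$, so $\Sigma\le K^{-1/8}$ with probability at least $1-CK^{-1/8}$. As $\|u_i\|$ decreases in $i$, we have $|G_j|\le|G_J|+\Sigma\|u_j\|^2$ for all $j\le J$. ∎

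Combining the two regimes gives the main inequality.

**Theorem 3.10.** *For $\varepsilon,\delta\in(0,1)$ there are $C'$ and $n_0$ such that, for every $f\in L_2$ and $n\ge n_0$, with probability at least $1-\delta$,*

$$|\mathrm{CV}_h-\mathcal E_h|\le\varepsilon\,\mathcal E_h+C'D_n(f)\qquad\text{for all }h\in H_n .$$

*Proof.* Choose $K$ so large that $CK^{-1/8}\le\min\{\varepsilon,\delta\}/3$ in Lemma 3.9. By (3.7), the projections onto $V_j$ are uniformly bounded in $L_\infty$. Whitney's estimate and (2.1) therefore give

$$\mathbb E|G_J|\le\min\big\{2\|u_J\|,\ n^{-1/2}\|u_J\|_\infty\big\}\,\|u_J\|\le C(K)\sqrt{D_n(f)}\,\|u_J\| .$$

Markov's inequality, $\|u_J\|^2\le2\mathcal E_h$ and Young's inequality prove the claim for all $k\ge K$, with probability at least $1-2\delta/3$.

The number of grid points with $k<K$ is bounded in terms of $K$. By Lemma 3.8 with small $\eta$ and Markov's inequality, with probability at least $1-\delta/3$ all of them satisfy
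$$|\mathrm{CV}_h-\bar{\mathcal E}_h|+|\mathcal E_h-\bar{\mathcal E}_h|\le\frac\varepsilon2\,\bar{\mathcal E}_h+C'D_n(f).$$
This implies $\bar{\mathcal E}_h\le2\mathcal E_h+2C'D_n(f)$, and the claim follows. ∎

**Remark 3.11.**

(i) For Shepard's model with $d=1$, Lipschitz $f$ and $h\asymp1/n$, Theorem 3.4 gives the order $n^{-5/2}$. This is below the risk, and a factor $n$ below the order stated in [3] for compactly supported weights on the circle.

(ii) Neither entry of $D_n(f)$ can be multiplied by a factor tending to zero. Let $f$ be a bump of height one and diameter $n^{-1/d}$. With probability bounded away from zero no node meets it. Then $\mathrm{CV}_h=0$ and $\mathcal E_h\asymp1/n$, while both entries are $O(1/n)$.

## 4 Application to parameter choice

We now let cross-validation choose the order and the weight as well. Fix finitely many models, and let $\mathcal H_n$ consist of all pairs of one of these models and a width in $H_n$. We keep the letter $h$ for its elements, and let $\hat h$ be any minimizer of $\mathrm{CV}_h$ over $\mathcal H_n$. The same $M$ is used for all models.

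### 4.1 Optimality up to a constant

**Theorem 4.1.** *For $\delta\in(0,1)$ there are $C_\delta$ and $n_0$ such that, for every $f\in L_2$ and $n\ge n_0$,*

$$\mathbb P\Big\{\mathcal E_{\hat h}\le C_\delta\min_{h\in\mathcal H_n}\mathbb E\,\mathcal E_h\Big\}\ge1-\delta .$$

*Proof.* Let $h^*$ minimize $\bar{\mathcal E}_h$, and put $D=\omega_M(f,n^{-1/d})_2^2$. Apply Theorem 3.10 with $\varepsilon=1/2$ to each model. With probability at least $1-\delta/2$,

$$\mathcal E_{\hat h}\le2\,\mathrm{CV}_{\hat h}+2C'D\le2\,\mathrm{CV}_{h^*}+2C'D\le3\mathcal E_{h^*}+4C'D .$$

By Lemma 3.7, $D\le C\bar{\mathcal E}_{h^*}$. By Markov's inequality, $\mathcal E_{h^*}\le2\bar{\mathcal E}_{h^*}/\delta$ with probability at least $1-\delta/2$. ∎

### 4.2 Asymptotic optimality

The factor tends to one as soon as $D_n(f)$ is negligible compared with every risk. We obtain this from saturation: a model of order $r$ cannot approximate any $f\notin\mathcal P_r$ too well.

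**Lemma 4.2.** *Fix a model of order $r$ and $f\in L_2\setminus\mathcal P_r$. There is $A_f\in(0,\infty]$, infinite if $f\notin H^r$, with the following property. For $0<A<A_f$, we have $\omega_r(f,h)_2\ge cAh^r$ for all small $h$, and*

$$\mathbb P\Big\{\mathcal E_h\le\frac{A^2h^{2r-d}}n\Big\}\le C(f,A)\,\min\{k,1/h\}^{-1/16}\qquad\text{for all }h\in H_n .$$

*Proof.* Let $\chi\in C_c^\infty((0,1)^d)$ with $\|\chi\|=1$, let $\vartheta$ be a unit vector, and put $\phi=(1+|\chi|)/2$ and $z=ah\vartheta/(2r)$. For small $h$ we have $|\chi(y)|\le2\phi(x)$ whenever $|x-y|\le h$. Averaging over the balls $B(x,ah/2)$ and using (2.3), we find, as $h\to0$,

$$|z|^r\Big(\Big|\int f\,\partial_\vartheta^r\chi\,\mathrm dy\Big|+o(1)\Big)=\Big|\int\chi\,\Delta_z^rf\,\mathrm dy\Big|\le C\int\phi\operatorname{osc}_f\,\mathrm d\rho .$$

Let $A_f$ be a small constant times $\sup_{\chi,\vartheta}|\int f\,\partial_\vartheta^r\chi\,\mathrm dy|$. The operators $\partial_\vartheta^r$ span all derivatives of order $r$. Hence $A_f>0$, and $A_f<\infty$ implies $f\in H^r$. For $A<A_f$ we can fix $\phi$ such that

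$$c_0\int\phi\operatorname{osc}_f\,\mathrm d\rho\ge2Ah^r\qquad\text{for all small }h .$$

The first claim follows from Lemma 2.2.

For the second, we may assume that $\mu=\min\{k,1/h\}$ is large. The event in question is $\{\sqrt{k\mathcal E_h}\le Ah^r\}$. If $\omega\ge\mu^{1/16}h^r$, use Lemma 3.6 (i) with $\tau=A\mu^{-1/16}$. Otherwise Lemma 3.6 (ii) gives
$$\sqrt{k\mathcal E_h}\ge\big(2A-C(\phi)\mu^{-1/16}\big)h^r>Ah^r$$
with probability at least $1-C\mu^{-1/4}$. ∎

For $s>0$, let $C^s$ consist of the functions whose derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$. Thus $C^1$ denotes the Lipschitz functions.

**Theorem 4.3.** *Let $r$ be the largest order among the models. Assume that $d<2r$ and $f\in C^{r-d/2}$, or that $d\ge2r$ and $f$ is bounded and measurable. Then, for every $\varepsilon>0$, with probability tending to one,*

$$|\mathrm{CV}_h-\mathcal E_h|\le\varepsilon\,\mathcal E_h\quad\text{for all }h\in\mathcal H_n\qquad\text{and}\qquad\mathcal E_{\hat h}\le(1+\varepsilon)\min_{h\in\mathcal H_n}\mathcal E_h .$$

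*Proof.* The second statement follows from the first, applied with a smaller $\varepsilon$. The hypothesis is inherited by smaller orders, so we consider one model of order $r$ and may assume $f\notin\mathcal P_r$. Write $D_n=D_n(f)$. By Theorem 3.10 it suffices to show that, for every $N$,

$$\mathbb P\Big\{\min_{h\in H_n}\mathcal E_h\ge ND_n\Big\}\to1 .$$

The second entry of $D_n$ gives $D_n=O(\min\{n^{-1},n^{-2r/d}\})$. We claim that for every $N$ there are $A<A_f$ and $L_0$ such that, for all large $n$,

$$\frac{A^2h^{2r-d}}n\ge ND_n\qquad\text{for all }h\in H_n\text{ with }h\le1/L_0 .\tag{4.1}$$

If $d>2r$, take $L_0$ large. If $d\le2r$, the left-hand side is at least $A^2n^{-2r/d}$. For $f\notin H^r$ we can then take $A$ large. For $f\in H^r$, density of smooth functions and $M>r$ give $\omega_M(f,t)_2=o(t^r)$, so $D_n=o(n^{-2r/d})$. This proves (4.1).

Let $L\ge L_0$, and split the grid into three ranges.

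*The range $k\ge L$, $h\le1/L$.* By (4.1), Lemma 4.2 and summation over the grid, all these risks are at least $ND_n$ with probability at least $1-C(f,A)L^{-1/16}$.

*The range $k<L$.* It has a bounded number of grid points, and they tend to zero. Lemmas 3.7 and 4.2 give $\bar{\mathcal E}_h\ge cA^2h^{2r-d}/n$ for each $A<A_f$ and large $n$. Since $N$ in (4.1) is arbitrary, $D_n/\bar{\mathcal E}_h\to0$. Lemma 3.8 then shows that $\mathcal E_h/\bar{\mathcal E}_h\to1$ in probability. So $\mathcal E_h\ge ND_n$ with probability tending to one.

*The range $h>1/L$.* It consists of finitely many fixed widths. If $f\in H^M$, then $D_n=O(n^{-2M/d})=o(1/n)$, while $n\mathcal E_h$ is bounded away from zero in probability by Lemma 3.6 (i). If $f\notin H^M$, then $f$ has positive distance from each of the sets $\{g:|g|_{H^M}\le B\}$, which are closed in $L_2$. By (3.5), $\mathcal E_h$ itself is then bounded away from zero in probability. In both cases $\mathcal E_h\ge ND_n$ with probability tending to one.

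Letting first $n\to\infty$ and then $L\to\infty$ completes the proof. ∎

### 4.3 The veto

Finally we show that the smoothness in Theorem 4.3 cannot be lowered, even if cross-validation is replaced by an arbitrary procedure. Hiding a bump between the nodes is a standard device for lower bounds, cf. [15]. Here the sign of the hidden bump decides which of two windows is better.

**Theorem 4.4.** *Let $r$ be the largest order among the models, and let $0<s<r-d/2$. There is $\kappa>0$ with the following property. For every sequence of measurable maps $\hat f_n$ from the data to $L_2$, there is $f\in C^s$ with*

$$\limsup_{n\to\infty}\ \mathbb P\Big\{\|f-\hat f_n\|^2>(1+\kappa)\min_{h\in\mathcal H_n}\mathcal E_h\Big\}\ge\kappa .$$

*Proof.* We use one model of order $r$ and the widths $h_1=\min H_n$ and $h_2=q^{-N}h_1$. Quantities belonging to $h_i$ carry the index $i$. Note that $k_1\asymp1$. The constants $L$, $\eta$, $N$ and $A$ are chosen in this order, independently of $n$.

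*Step 1: one sample size.* Let $x_0$ be the center of $\Omega$. Take smooth functions $\varphi,\psi$ with values in $[0,1]$ as follows. The function $\varphi$ is supported in $\{|z|<\eta\}$ and equals one on $\{|z|\le3\eta/4\}$. The function $\psi\ne0$ is supported in $\{|z|<\eta/2\}$. Put

$$\varphi_n=\varphi\Big(\frac{\cdot-x_0}{h_1}\Big),\qquad\psi_n=\psi\Big(\frac{\cdot-x_0}{h_1}\Big),\qquad g_n^\pm=\varphi_n\pm A\psi_n .$$

Let $\mathcal B$ be the event that exactly one node $X_j$ lies in $B(x_0,\eta h_1)$, that $\eta/2<|X_j-x_0|/h_1<3\eta/4$, and that

$$W_i(x_0,\boldsymbol X_{-j})\le L,\qquad h_i^{-d}\int W_i(x,\boldsymbol X_{-j})^2\,\Phi\Big(\frac{x-x_0}{h_i}\Big)\,\mathrm d\rho(x)\le L\qquad(i=1,2).$$

By Lemma 3.2 we can choose $L$, independently of $\eta$ and $N$, such that for fixed $j$ the displayed conditions have probability at least $1/2$. The ball contains a node of $\boldsymbol X_{-j}$ with probability at most $C\eta^d$. Summing over $j$ gives $\mathbb P(\mathcal B)\ge c\eta^d$ for small $\eta$.

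On $\mathcal B$, both functions $g_n^\pm$ equal one at $X_j$ and vanish at all other nodes. Their common reconstruction with width $h_i$ is $\Lambda_i=\Lambda_i(\cdot,X_j)$ from Lemma 3.3 (ii). The integral condition gives $\|\Lambda_i\|^2\le CL/n$. On the support of $\psi_n$ we have $|\Lambda_2|\le CL/k_2$. There we also have $\Lambda_1\ge c/L$ for small $\eta$, by Lemma 3.3 (iv). Choose $N$ so large that $\Lambda_1-\Lambda_2\ge c/(2L)$ on this support.

With constants now depending on $L$ and $\eta$, but not on $A$, we get

$$\|g_n^+-\Lambda_1\|^2+\|g_n^--\Lambda_2\|^2\le2A^2\|\psi_n\|^2-\frac{cA}n+\frac Cn .$$

Since $\|\psi_n\|^2\asymp1/n$, we can fix $A$ and $\kappa>0$ such that, on $\mathcal B$,

$$\|g_n^+-\Lambda_1\|^2+\|g_n^--\Lambda_2\|^2\le\frac{1-2\kappa}2\,\|g_n^+-g_n^-\|^2 .\tag{4.2}$$

*Step 2: one function for infinitely many sample sizes.* Choose $s<s'<r-d/2$. For $n_1<n_2<\cdots$ and signs $\sigma=(\sigma_l)$ put

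$$f_\sigma=\sum_l\alpha_l\,g_{n_l}^{\sigma_l},\qquad\alpha_l=n_l^{-s'/d}.$$

The $l$-th term has $C^s$-norm at most $Cn_l^{-(s'-s)/d}$. At sample size $n_l$, the sum of all other terms has modulus $\omega_r(\cdot,h_2)_2$ at most

$$C(n_1,\dots,n_{l-1})\,n_l^{-r/d}+C\sum_{i>l}\alpha_i .$$

Because $s'+d/2<r$, we can let $n_l$ grow so fast that this is $o(\alpha_ln_l^{-1/2})$ and that $f_\sigma\in C^s$ for all $\sigma$. By (3.5), the other terms then change $\sqrt{\mathcal E_{h_1}}$ and $\sqrt{\mathcal E_{h_2}}$ by $o(\alpha_ln_l^{-1/2})$ in probability, uniformly in $\sigma$.

Fix all signs except $\sigma_l$, and call the two resulting functions $f^\pm$. By (4.2), for large $l$ there is a subset of $\mathcal B$ of probability at least $\mathbb P(\mathcal B)/2$ on which

$$\min_h\mathcal E_h(f^+)+\min_h\mathcal E_h(f^-)\le\frac{1-\kappa}2\,\|f^+-f^-\|^2 .$$

On this set $f^+$ and $f^-$ give the same data, so the parallelogram law yields

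$$\|f^+-\hat f_{n_l}\|^2+\|f^--\hat f_{n_l}\|^2\ge\frac12\,\|f^+-f^-\|^2 .$$

Hence the event in the theorem occurs for at least one of $f^\pm$.

Let $P_l(\sigma)$ be the probability of that event for $f_\sigma$ at sample size $n_l$. Averaging over independent uniform signs gives $\mathbb E_\sigma P_l(\sigma)\ge c'>0$ for all large $l$. By Fatou's lemma, some $\sigma$ satisfies $\limsup_lP_l(\sigma)\ge c'$. Replacing $\kappa$ by $\min\{\kappa,c'\}$ gives the assertion. ∎

**Remark 4.5.**

(i) The threshold has a simple meaning. A bump of smoothness $s$ which fits between the nodes has squared norm of order $n^{-1-2s/d}$. Saturation forces a risk of order at least $n^{-2r/d}$ on narrow windows. These orders agree at $s=r-d/2$.

(ii) For the two most common models, Theorem 4.3 requires the following. By Theorem 4.4, none of the Hölder exponents can be lowered.

| | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
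|---|---|---|---|---|
| Shepard's model, $r=1$ | $C^{1/2}$ | bounded | bounded | bounded |
| local linear fit, $r=2$ | $C^{3/2}$ | Lipschitz | $C^{1/2}$ | bounded |

## 5 Conclusion

We have shown that leave-one-out cross-validation tunes moving least squares on the scale of the risk itself, however far below $1/n$ that risk lies. Up to a constant factor this holds for every square-integrable function. The factor tends to one on the Hölder classes with $s\ge r-d/2$, and on the remaining Hölder classes no data-driven method achieves this.

The proofs use smooth weights with a positive tail, a geometric grid of widths, and a density bounded above and below, and the constants are not explicit. Compactly supported weights without a tail, such as the hat kernel of [3], and minimization over a continuum of widths are not covered.
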